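\documentclass[journal,letterpaper]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\vt}{{\boldsymbol{\theta}}}
\newcommand{\Nau}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Near-Logarithmic Regret Per Switch in Near-Linear Time for Mixable/Exp-Concave Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider online learning with mixable losses against a competitor that is constant on each of $S$ unknown segments of $T$ rounds. Gokcesu and Gokcesu showed that a learner with logarithmic static regret can be turned into one with regret $O(S\log^{1+\epsilon}(T/S))$ for every $\epsilon>0$, at sub-polynomial cost per round. We give a short, self-contained proof. A copy of the static learner starts in every round, and it reaches age $n$ only if its start time is divisible by a power of two that depends on $n$. The regret bound follows from one induction on the weight given to the newest copy. The algorithm knows neither $T$ nor $S$, and its regret per switch is of order $\log(T/S)\log\log(T/S)$ on every individual sequence. The same proof gives the known guarantees for quadratic and linearithmic time.
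\end{abstract}

\section{Introduction}
Learning in a changing environment is a common problem in sequential prediction \cite{cesa,herbster}, source coding \cite{willems,krom} and online optimization \cite{hazan2009,zhang}. A general solution is to mix copies of a static learner that were started at different times. This paper simplifies the proof of the main result of \cite{source}, which says that sub-polynomially many copies suffice for near-optimal regret.

\subsection{Online Learning with Mixable Losses}
In round $t$, a learner chooses an estimate $\vt_t$ from a set $\Theta$. A loss $l_t:\Theta\to\mathbb{R}$ is then revealed, and the learner pays $l_t(\vt_t)$. Throughout, the losses are mixable \cite{vovk} and $\log$ is the natural logarithm.

\begin{definition}\label{def:mix}
The losses are $\alpha$-mixable, $\alpha>0$, if a known rule $F$ maps any finitely many estimates $\vt_i$ with probabilities $P_i$ to an estimate $\hat{\vt}=F(\{\vt_i,P_i\}_i)$ such that
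\begin{align*}
e^{-\alpha l(\hat{\vt})}\geq\sum_i P_ie^{-\alpha l(\vt_i)}
\end{align*}
for every possible loss $l$.
\end{definition}

For $\alpha$-exp-concave losses, the weighted mean is such a rule.

\subsection{Regret Against Static and Dynamic Oracles}
The regret is the amount by which the learner's total loss exceeds that of an oracle chosen in hindsight. Against a fixed oracle, many problems admit $O(\log T)$ regret \cite{cesa,hazan2007}. If the oracle has $S$ segments and their boundaries are known, restarting such a learner at each boundary costs $O(\log(T/S+1))$ per segment on average. The aim is to approach this rate cheaply without knowing the boundaries.

\subsection{Earlier Work on Switching Oracles}
Willems \cite{willems} starts a copy in every round and lets each old copy pass an age-dependent share of its weight to the new one. This gives logarithmic regret per switch in quadratic time. Willems and Krom \cite{krom} and Hazan and Seshadhri \cite{hazan2009} delete copies according to the power of two dividing their start time. They keep $O(\log T)$ copies and lose a logarithmic factor in the regret. This reduction remains in current use \cite{assos}.

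The closest work is that of Gy\"orgy, Linder and Lugosi \cite{gyorgy}, who stretch the lifetimes by a factor $g$ and keep $O(g\log T)$ copies. They define a prior on transition paths, prune it, cover each oracle path by a surviving path, and bound the number of segments and the weight of the cover. Zhang, Yang, Jin and Zhou \cite{zhang} obtain a similar trade-off from ending times in a general number base. Their shorter analysis combines a covering lemma with the interval bound of \cite{hazan2009}. It pays $\log T$ for each piece of the cover, so it does not give a bound in terms of $\log(T/S)$. If their parameters grow suitably with the horizon, these two works already give near-logarithmic regret at sub-polynomial cost for exp-concave losses.

Gokcesu and Gokcesu \cite{source} treat mixable losses with one algorithm for all horizons, and their bound depends on $T/S$. They use periodically restarting hyper-experts with staggered offsets and periods $\lfloor\exp(a\exp(b\log^c n))\rfloor$. Their proof applies a mixture bound for sequences of experts, counts the restarts along a suitable sequence, and estimates the inverse and the successive ratios of the periods.

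We borrow three ideas. The weight sharing is that of \cite{willems}, in the form used in \cite{source}. Pruning by powers of two comes from \cite{krom,hazan2009,gyorgy}. Serving the end of an interval with one copy and applying induction to the rest is the method of \cite{hazan2009}, which Lu and Hazan \cite{lu} develop for the opposite regime of $O(\log\log T)$ copies.

\subsection{Contributions and Organization}
Our contribution is the proof, which rests on two choices.

First, pruning is a divisibility test indexed by the \emph{age} of a copy. The length of an interval then names the copy that serves it, and the test is chosen so that the induction closes in one line. There is no count of covering pieces or restarts, no sequence of periods, and no tuning to the horizon.

Second, the induction is applied to the \emph{initial weight of the newest copy} instead of the learner's loss. Each step then costs the logarithm of a length instead of the logarithm of the current time. This gives the dependence on $T/S$ without a distribution on paths.

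\subsubsection{Problem Description}
Section~\ref{sec:pre} fixes the setting and the claim.
\subsubsection{Algorithm Design}
Section~\ref{sec:des} contains the algorithm and its whole analysis, in terms of a free function $h$.
\subsubsection{Optimal and Sub-Optimal Regimes}
Sections~\ref{sec:lin} and~\ref{sec:log} recover the two other guarantees of \cite{source}. The main result does not depend on them.
\subsubsection{Near-Optimal Regime}
Section~\ref{sec:opt} obtains the main result by letting $h$ grow slowly, and Section~\ref{sec:con} concludes.

\section{Problem Description}\label{sec:pre}
\subsection{The Base Algorithm for the Static Problem}
We call the copy of the base algorithm started in round $i$ \emph{expert $i$}. Its estimate in round $t\geq i$ is $\vt_{i,t}$, and its \emph{age} in that round is $t-i+1$.

\begin{assumption}\label{ass:base}
There is a constant $K\geq0$ such that, for all $i,n\geq1$ and all $\vt\in\Theta$,
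\begin{align*}
\sum_{r=i}^{i+n-1}\bigl(l_r(\vt_{i,r})-l_r(\vt)\bigr)\leq K\log(n+1).
\end{align*}
\end{assumption}

This is the logarithmic regret assumption of \cite{source}, written with $n+1$ so that it is meaningful for a run of one round.

\subsection{The Dynamic Problem and the Claim}
The oracle chooses times $0=T_0<T_1<\dots<T_S=T$ and uses $\vt_s^*\in\Theta$ on the $s$th segment, whose length is $t_s=T_s-T_{s-1}$. The regret is
\begin{align*}
R_{T,S}\triangleq\sum_{s=1}^S\sum_{t=T_{s-1}+1}^{T_s}\bigl(l_t(\vt_t)-l_t(\vt_s^*)\bigr).
\end{align*}
As in \cite{source}, the complexity per round is measured by $C_T$, the largest number of experts running in any one round up to $T$.

The claim is that a single algorithm, given neither $T$ nor $S$, has $C_T=o(T^\delta)$ and $R_{T,S}=O(S\log^{1+\epsilon}(T/S+1))$ for all $\delta,\epsilon>0$. The added $1$ affects the order only when $S>T/2$, where it keeps the bound from vanishing.

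\section{Algorithm Design}\label{sec:des}
Fix a nondecreasing function $h:[1,\infty)\to[1,\infty)$. It is the factor we agree to lose against logarithmic regret. Put
\begin{align*}
\phi(x)\triangleq h(x)\log(x+1),\quad \phi(0)\triangleq0,\quad \kappa\triangleq K+\frac{2}{\alpha}.
\end{align*}

\subsection{Expert Scheme Design}
\begin{definition}\label{def:d}
For $n\geq1$, let $d(n)$ be the largest of $1,2,4,8,\ldots$ such that
\begin{align}
d(n)\leq(n+1)^{1-1/h(n)}.\label{eq:d}
\end{align}
Expert $i$ runs at age $n$ if and only if $d(n)$ divides $i$. The set of experts running in round $t$ is denoted by $\Nau_t$.
\end{definition}

The right side of \eqref{eq:d} is nondecreasing in $n$ and lies in $[1,n+1)$. Hence
\begin{align}
d(n)\leq n,\qquad d(n')\text{ divides }d(n)\text{ for }n'\leq n.\label{eq:div}
\end{align}
In particular, $t\in\Nau_t$, and every expert in $\Nau_t$ has run without interruption since its start.

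\subsection{Weighting Scheme Design}
Each $i\in\Nau_t$ has a weight $w_{i,t}>0$, beginning with $w_{1,1}=1$. With $W_t=\sum_{i\in\Nau_t}w_{i,t}$, the learner plays
\begin{align}
\vt_t=F\bigl(\{\vt_{i,t},\,w_{i,t}/W_t\}_{i\in\Nau_t}\bigr).\label{eq:play}
\end{align}
The loss changes each weight to $v_{i,t}=w_{i,t}e^{-\alpha l_t(\vt_{i,t})}$. An expert of age $n$ keeps the fraction $n/(n+1)$ of this weight and gives the rest to the next new expert:
\begin{align}
w_{i,t+1}=\frac{t-i+1}{t-i+2}\,v_{i,t},\quad
w_{t+1,t+1}=\sum_{i\in\Nau_t}\frac{v_{i,t}}{t-i+2}.\label{eq:share}
\end{align}
The weight of a deleted expert is discarded. Algorithm~\ref{alg:main} lists the steps. A round takes one call to $F$ and, for each running expert, one base update and $O(1)$ further operations.

\begin{algorithm}[!t]
\caption{Mixture with Pruning by Age}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $w_{1,1}=1$
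\FOR{$t=1,2,\ldots$}
\STATE Start expert $t$
\STATE Delete each running expert $i$ with $d(t-i+1)\nmid i$
\STATE Play $\vt_t$ from \eqref{eq:play} and observe the loss
\STATE Update the running experts and apply \eqref{eq:share}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}
\begin{lemma}\label{lem:count}
Algorithm~\ref{alg:main} satisfies
\begin{align*}
C_T\leq1+\log_2T+2\sum_{n=1}^T(n+1)^{1/h(n)-1}.
\end{align*}
\begin{proof}
Fix $t\leq T$. By \eqref{eq:div}, the ages $1,\ldots,t$ form at most $1+\log_2t$ blocks on which $d$ is constant. A block of $k$ ages with value $D$ corresponds to $k$ consecutive start times, of which at most $1+k/D$ are multiples of $D$. Thus $|\Nau_t|\leq1+\log_2t+\sum_{n\leq t}1/d(n)$. Finally, $d(n)$ exceeds half the right side of \eqref{eq:d}.
\end{proof}
\end{lemma}

\subsection{Regret Analysis}
We express the initial weight of expert $t+1$ in units of loss:
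\begin{align*}
V_t\triangleq-\frac1\alpha\log w_{t+1,t+1},\qquad\text{so that }V_0=0.
\end{align*}

\begin{lemma}\label{lem:V}
For every $T$,
\begin{align}
\sum_{t=1}^Tl_t(\vt_t)\leq V_T.\label{eq:total}
\end{align}
If $i\in\Nau_t$ has age $n$ in round $t$, then for every $\vt\in\Theta$,
\begin{align}
V_t-V_{i-1}\leq\sum_{r=i}^tl_r(\vt)+\kappa\log(n+1).\label{eq:step}
\end{align}
\begin{proof}
Sharing preserves the total weight and deletion cannot increase it. By Definition~\ref{def:mix},
\begin{align*}
W_{t+1}\leq\sum_{i\in\Nau_t}v_{i,t}\leq W_te^{-\alpha l_t(\vt_t)}.
\end{align*}
Since $W_1=1$ and $w_{T+1,T+1}\leq W_{T+1}$, we get \eqref{eq:total}.

Before round $t$, expert $i$ has kept the fractions $\frac12,\frac23,\ldots,\frac{n-1}{n}$, whose product is $\frac1n$. It then gives the fraction $\frac1{n+1}$ to expert $t+1$. Hence
\begin{align*}
w_{t+1,t+1}\geq\frac{w_{i,i}}{n(n+1)}\exp\Bigl(-\alpha\sum_{r=i}^tl_r(\vt_{i,r})\Bigr).
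\end{align*}
Taking logarithms and using Assumption~\ref{ass:base} gives \eqref{eq:step}.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:regret}
For every horizon and every oracle, Algorithm~\ref{alg:main} satisfies
\begin{align*}
R_{T,S}\leq\kappa\sum_{s=1}^S\phi(t_s).
\end{align*}
\begin{proof}
We show by induction on $n=t-u$ that, for all integers $0\leq u\leq t$ and all $\vt\in\Theta$,
\begin{align}
V_t-V_u\leq\sum_{r=u+1}^tl_r(\vt)+\kappa\phi(n).\label{eq:ind}
\end{align}
For $n=0$, both sides are zero. For $n\geq1$, let $i$ be the first multiple of $d(n)$ greater than $u$, and let $m=i-1-u$. Then $m+1\leq d(n)\leq n$. In round $t$, the age of expert $i$ is $n-m\in[1,n]$, so $i\in\Nau_t$ by \eqref{eq:div}. Moreover, \eqref{eq:d} gives
\begin{align*}
\phi(m)\leq h(n)\log d(n)\leq\phi(n)-\log(n+1).
\end{align*}
Adding \eqref{eq:step} to the induction hypothesis for the $m$ rounds $u+1,\ldots,i-1$ therefore proves \eqref{eq:ind}.

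Now sum \eqref{eq:ind} over the segments, with $(u,t,\vt)=(T_{s-1},T_s,\vt_s^*)$. The left sides add up to $V_T$, and \eqref{eq:total} finishes the proof.
\end{proof}
\end{theorem}

It remains only to choose $h$.

\section{Polynomial Complexity with Logarithmic~Per~Switch~Regret}\label{sec:lin}
\begin{corollary}
If $h$ is a constant $H\geq1$, then
\begin{align*}
C_T&\leq1+\log_2T+2H(T+1)^{1/H},\\
R_{T,S}&\leq\kappa HS\log(T/S+1).
\end{align*}
\begin{proof}
The sum in Lemma~\ref{lem:count} is at most $\int_1^{T+1}x^{1/H-1}dx$. The regret bound is Theorem~\ref{thm:regret} with Jensen's inequality.
\end{proof}
\end{corollary}

\begin{remark}
For $H=1$, no expert is deleted and we obtain the quadratic-time guarantee of \cite{source}. Larger $H$ gives the polynomial trade-off found in \cite{gyorgy,zhang}.
\end{remark}

\section{Linearithmic Complexity with Log-Squared~Per~Switch~Regret}\label{sec:log}
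\begin{corollary}
If $h(x)=\log_2(x+1)$, then
\begin{align*}
C_T&\leq1+\log_2T+4\log(T+1),\\
R_{T,S}&\leq\frac{\kappa}{\log2}\,S\log^2(T/S+2).
\end{align*}
\begin{proof}
The terms of the sum in Lemma~\ref{lem:count} equal $2/(n+1)$. For the regret, $\phi(x)\leq\log^2(x+2)/\log2$, and this upper bound is concave for $x\geq1$. Apply Theorem~\ref{thm:regret} and Jensen's inequality.
\end{proof}
\end{corollary}

\section{Near-Linear Complexity with Near-Logarithmic~Per~Switch~Regret}\label{sec:opt}
We now obtain the main result of \cite{source}.

\begin{theorem}\label{thm:main}
Let the losses be $\alpha$-mixable and let Assumption~\ref{ass:base} hold. With $h(x)=2+\log\log(x+1)$, Algorithm~\ref{alg:main} has $C_T=o(T^\delta)$ for every $\delta>0$. For every $T$ and every oracle with $S$ segments,
\begin{align*}
R_{T,S}\leq\kappa S\log\Bigl(\frac TS+1\Bigr)\Bigl(2+\log\log\Bigl(\frac TS+1\Bigr)\Bigr).
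\end{align*}
In particular, the total complexity is $T^{1+o(1)}$, and the regret is $O(S\log^{1+\epsilon}(T/S+1))$ for every $\epsilon>0$, uniformly in $1\leq S\leq T$.
\begin{proof}
The function $h$ is increasing and unbounded, and $h(1)>1$. Thus $1/h(n)\leq\delta/2$ for all but finitely many $n$, and Lemma~\ref{lem:count} gives $C_T=O(T^{\delta/2})$.

For $x\geq1$, we have $L=\log(x+1)>1/2$, so
\begin{align*}
\phi''(x)=\frac{1/L-3-\log L}{(x+1)^2}<0.
\end{align*}
Theorem~\ref{thm:regret} and Jensen's inequality give $R_{T,S}\leq\kappa S\phi(T/S)$.
\end{proof}
\end{theorem}

This completes the proof of the claim. The proofs in \cite{source} also contain explicit rates, and another choice of $h$ recovers those as well.

\begin{corollary}\label{cor:general}
If $h(x)/\log(x+1)$ is nonincreasing for all large $x$, then
\begin{align*}
C_T=O\bigl(T^{1/h(T)}\log T\bigr),\qquad R_{T,S}=O\bigl(S\phi(T/S)\bigr).
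\end{align*}
\begin{proof}
The function $(x+1)^{1/h(x)}$ is eventually nondecreasing, so Lemma~\ref{lem:count} gives the first bound. Since $\log^2(x+1)/x$ eventually decreases, $\phi(x)/x$ is nonincreasing beyond some $x_0\geq1$. As $\phi$ is nondecreasing, $\phi(n)\leq(1+n/x)\phi(x)$ for all $n\geq1$ and $x\geq x_0$. The same holds for all $x\geq1$ with the extra factor $\phi(x_0)/\phi(1)$. Use this in Theorem~\ref{thm:regret} with $n=t_s$ and $x=T/S$, noting that $\sum_s(1+t_s/x)=2S$.
\end{proof}
\end{corollary}

\begin{remark}
For $a,b>0$ and $c>1$, let
\begin{align*}
\nu(x)=\exp\bigl((\log(\log(x+1)/a)/b)^{1/c}\bigr),
\end{align*}
with $\nu(x)=1$ where $\log(x+1)<a$. The estimates in \cite{source} are $O(S\nu(T/S)\log(T/S+1))$ for the regret and $O(n_TT^{bc\log^{c-1}(n_T)/n_T})$ for the complexity, where $n_T\leq\nu(T)$ and $n_T\to\infty$.

The derivative of $\log\nu$ with respect to $\log\log(x+1)$ tends to zero. Hence Corollary~\ref{cor:general} applies to $h=\nu$, and $\nu(T)=(\log T)^{o(1)}$. We obtain the same regret bound with the smaller complexity bound $O(T^{1/\nu(T)}\log T)=O(T^{2/\nu(T)})$.
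\end{remark}

\section{Conclusion}\label{sec:con}
Near-logarithmic regret per switch at sub-polynomial cost per round follows from a divisibility test, a count of multiples, and one induction on the weight of the newest expert. For any nondecreasing $h\geq1$, a segment of length $n$ contributes at most $(K+2/\alpha)h(n)\log(n+1)$ to the regret bound. The number of running experts is sub-polynomial whenever $h$ is unbounded. The three regimes of \cite{source} correspond to constant, logarithmic and doubly logarithmic $h$.

\begin{thebibliography}{99}

\bibitem{cesa}
N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{herbster}
M.~Herbster and M.~K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol.~32, no.~2, pp.~151--178, 1998.

\bibitem{willems}
F.~M.~J. Willems, ``Coding for a binary independent piecewise-identically-distributed source,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, pp.~2210--2217, 1996.

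\bibitem{krom}
F.~Willems and M.~Krom, ``Live-and-die coding for binary piecewise i.i.d. sources,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 1997.

\bibitem{hazan2009}
E.~Hazan and C.~Seshadhri, ``Efficient learning algorithms for changing environments,'' in \emph{Proc. Int. Conf. Machine Learning}, 2009.

\bibitem{zhang}
L.~Zhang, T.~Yang, R.~Jin, and Z.-H. Zhou, ``Dynamic regret of strongly adaptive methods,'' in \emph{Proc. Int. Conf. Machine Learning}, 2018, arXiv:1701.07570.

\bibitem{source}
K.~Gokcesu and H.~Gokcesu, ``Near-linear time algorithm with near-logarithmic regret per switch for mixable/exp-concave losses,'' arXiv:2109.13786, 2021.

\bibitem{vovk}
V.~Vovk, ``A game of prediction with expert advice,'' \emph{J. Comput. Syst. Sci.}, vol.~56, no.~2, pp.~153--173, 1998.

\bibitem{hazan2007}
E.~Hazan, A.~Agarwal, and S.~Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Machine Learning}, vol.~69, pp.~169--192, 2007.

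\bibitem{assos}
A.~Assos, A.~Brahmbhatt, and E.~Hazan, ``Tracking a small set of experts in online convex optimization,'' arXiv:2610.20416, 2026.

\bibitem{gyorgy}
A.~Gy\"orgy, T.~Linder, and G.~Lugosi, ``Efficient tracking of large classes of experts,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11, pp.~6709--6725, 2012, arXiv:1110.2755.

\bibitem{lu}
Z.~Lu and E.~Hazan, ``On the computational efficiency of adaptive and dynamic regret minimization,'' arXiv:2207.00646, 2022.

\end{thebibliography}

\end{document}
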